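# Sharp tail bounds for the subcritical doubly stochastic self-exciting process with bounded baseline

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the exponential Hawkes process with stochastic parameters, in which each event keeps the excitation and decay rate in force at its birth. We ask how large its bursts can be when the baseline is at most $\nu$, each event has at most $r<1$ children on average, and the decay rate is unrestricted. For stationary parameters, the number of events in a window of length $h$ exceeds $x$ with probability $o(x^{-1/r})$. The supremum of this probability over all such parameters is equivalent to $\big(\nu h/((1-r)x)\big)^{1/r}$ as $x\to\infty$. The $o(\cdot)$ can be arbitrarily slow with a constant baseline, a constant branching ratio, and an ergodic Lipschitz decay rate that is bounded above but not away from zero. Hence the moment of order $q$ is guaranteed exactly when $q<1/r$, and the variance can be infinite as soon as $r\ge 1/2$. For constant baseline and branching ratio, we also characterize the weak limits of the stationary law of the conditional mean intensity. When the decay rate stays in $[\underline b,\overline b]\subset(0,\infty)$, all moments are finite, and the largest possible mean intensity is of order $\nu(\overline b/\underline b)^{\beta}$ for an explicit exponent $\beta<r$.

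## 1 Introduction

Trades, earthquakes and infections arrive in bursts, and the self-exciting process of Hawkes [6] is a standard model for them. In its cluster representation [7], immigrants arrive at a baseline rate and every event produces a Poisson number of children, whose mean is called the branching ratio. With a fixed exponential kernel and a branching ratio below one, event counts have exponentially small tails (see [9]). Heavier tails and outsized bursts are usually obtained by changing how many children an event has. Examples include heavy-tailed fertilities in [1], nonlinear excitation in [8], criticality in [15] and supercritical episodes in [16].

Clinet and Potiron [3] introduced the doubly stochastic self-exciting process, with intensity
$$
\lambda(t)=\nu_t+\int_{s<t}a_se^{-b_s(t-s)}\,dN_s, \tag{1.1}
$$
where $\theta_t=(\nu_t,a_t,b_t)$ is a stochastic process. Their empirical study finds large and irregular movements of the decay rate $b_t$. Their theory uses two stability conditions, which concern the quantities
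$$
\sup_s\frac{a_s}{b_s}\qquad\text{and}\qquad \sup_t\int_{s<t}a_se^{-b_s(t-s)}\,ds. \tag{1.2}
$$
The first looks forward from a parent, and is assumed below one to prove existence ([3], Theorem 5.1). The second looks backward from the present, and is assumed below one to obtain moments ([3], Condition [C]-(iii) and Lemma 10.3). The theory of locally stationary Hawkes processes in [13] and [12] also rests on the backward condition. The distinction is that between case and instantaneous reproduction numbers in epidemiology [5].

What does the forward condition give by itself? If $b_t$ moves while $\nu_t$ and $a_t/b_t$ stay constant, the immigrants and their family trees are those of an ordinary subcritical Hawkes process. Only the dates of birth change. We are thus asking how large a burst can be produced by timing alone. To our knowledge, this question has not been considered.

Our first contribution is the exact worst-case tail. Suppose that $\theta$ is stationary, with $\nu_t\le\nu$ and $a_t/b_t\le r<1$, and put $\mu=\nu/(1-r)$. The number $N_h$ of events in $(0,h]$ satisfies
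$$
\sup_\theta\ \mathbb P(N_h>x)\sim\Big(\frac{\mu h}{x}\Big)^{1/r},\qquad x\to\infty. \tag{1.3}
$$
This is Markov's bound raised to the power $1/r$. A single $\theta$ always has a tail $o(x^{-1/r})$, and this cannot be improved, even with constant baseline and branching ratio.

The second contribution describes the whole distribution of activity when the baseline is $\nu$ and the branching ratio is $r$. Up to weak closure, the conditional mean intensity can have the law of $Y$ if and only if $Y\ge\nu$, $\mathbb EY=\mu$ and $\mathbb E[Y\mid Y>y]\le y/(1-r)$ for every $y\geq \nu$. The same criterion determines which mixed Poisson processes the model can imitate.

Finally, we return to the compact parameter sets of [3]. There we show that the moment bounds hold without the backward condition. We also find the exact power of $\overline b/\underline b$ by which timing can amplify the mean intensity.

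The upper bounds use classical ideas. Our basic inequality comes from a decomposition into excursions, as in Riesz's rising sun lemma [10], and has the form of the Garsia–Neveu inequality for increasing processes ([4], Chapter VI). Its integration parallels the sharp integrability of $A_1$ weights in [2], and of one-sided weights in [11]. In those works a constant $C$ gives the critical exponent $C/(C-1)$, which is $1/r$ for $C=1/(1-r)$. The matching lower bounds come from a multiscale construction, which reproduces with exponential delays the mechanism of Simon's preferential attachment model [14].

Section 2 fixes the notation and Section 3 explains the mechanism on an example. Section 4 defines the model, Section 5 states the results and Section 6 concludes. All proofs are in the Appendix.

## 2 The setup

Throughout, $\nu>0$ and $r\in(0,1)$ are fixed and $\mu=\nu/(1-r)$. For a point process $N$, we write $N(A)$ for the number of events in $A$, and $N_h=N((0,h])$. The Lebesgue measure of $A$ is $|A|$, and $U$ denotes a uniform variable on $(0,1)$, independent of everything else.

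We use two time frames. In the first, which is that of [3], the process starts without events at time $0$. In the second, it runs on $\mathbb R$ and $\theta$ is *stationary*, meaning that $\theta_t=\theta_0\circ S_t$ for a measurable measure-preserving flow $(S_t)$. A periodic function is made stationary by shifting it uniformly over one period.

Weak convergence of point processes refers to the vague topology. The mixed Poisson process with rate $Y$ is, given $Y$, a homogeneous Poisson process with that rate.

## 3 Outline of the problem: a nested example

This section is heuristic. Take $\nu_t=\nu$ and $a_t=rb_t$. Consider sets of times $\mathbb R=E_0\supset E_1\supset E_2\supset\cdots$, where $E_{j+1}$ occupies a fraction $p$ of $E_j$ and consists of much shorter intervals.

Give the parents born in $E_j\setminus E_{j+1}$ a mean delay that is short compared with the intervals of $E_j$, and long compared with those of $E_{j+1}$. Their children then stay in $E_j$ and spread evenly over it. Lineages can move into the smaller sets, but they hardly ever leave them.

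If $y_j$ is the mean intensity on $E_j\setminus E_{j+1}$, we expect
$$
y_j=\nu+r(1-p)\sum_{i\le j}y_i,\qquad\text{that is,}\qquad y_j=\frac{\nu}{(1-r(1-p))^{j+1}}.
$$
The level $y_j$ is reached during a fraction $p^j$ of the time. This is a power law with index $\log p/\log(1-r(1-p))$, which tends to $1/r$ as $p\uparrow1$. The limiting law is that of the Pareto variable
$$
\Pi=\nu U^{-r}. \tag{3.1}
$$
It remains to justify the separation of scales, to show that no other choice of $b$ does better, and to pass from mean intensities to counts.

## 4 The model

Conditionally on a measurable process $\theta$, immigrants arrive as a Poisson process with intensity $\nu_t$. An event born at time $s$ has a Poisson number of children with mean $a_s/b_s$. They are born after independent exponential delays with rate $b_s$, and reproduce independently in the same way. An immigrant and its descendants form a *cluster*, and $N$ counts all events. This is the cluster representation [7] of (1.1).

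We use the following two conditions.

**[F]** For all $t$, we have $0\le\nu_t\le\nu$, $\ 0<b_t<\infty$ and $0\le a_t\le rb_t$.

**[S]** For all $t$, we have $\nu_t=\nu$, $\ 0<b_t<\infty$ and $a_t=rb_t$.

Condition [F] is the forward condition of [3], with a deterministic bound $r$ and a bounded baseline. Under [S], only the timing varies.

A process satisfying [F] can be obtained from the process satisfying [S] with the same $b$. Delete an immigrant born at $t$ with probability $1-\nu_t/\nu$, delete a child of a parent born at $s$ with probability $1-a_s/(rb_s)$, and delete all their descendants. It therefore suffices to prove upper bounds under [S].

Let $m(t)=\mathbb E[\lambda(t)\mid\theta]$, so that $\mathbb E[N(A)\mid\theta]=\int_Am$. Under [S] and on $\mathbb R$, summing over generations gives
$$
m=\nu\sum_{k\ge0}r^kK^k1=\nu+rKm,\qquad Kf(t):=\int_{-\infty}^tb_se^{-b_s(t-s)}f(s)\,ds. \tag{4.1}
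$$
For the process started at $0$ we write $m^0$ instead of $m$. It is given by the same series, with $1$ replaced by $\mathbf 1_{[0,\infty)}$.

Fubini's theorem gives $\int_0^Tm^0\le\mu T$. If $(f,b)$ is jointly stationary and $f\ge0$, it gives $\mathbb E\,Kf(0)=\mathbb Ef(0)$. Hence
$$
\mathbb E\,m(0)=\mu\quad\text{for every stationary }\theta\text{ satisfying [S]}. \tag{4.2}
$$
In both time frames, $N$ is therefore locally finite.

## 5 Main results

### 5.1 Preliminary results

We begin with the process started at $0$, for which no stationarity is needed.

**Theorem 5.1** (concentration of activity). *Under* [F], *for every $T>0$ and every Borel set $A\subset[0,T]$,*
$$
\mathbb E[N(A)\mid\theta]\le\mu\,T^{r}|A|^{1-r}. \tag{5.1}
$$
*For each $p\in(0,1)$, the supremum of $\mathbb EN(A)$ over such sets with $|A|=pT$ and over deterministic $C^\infty$ parameters satisfying* [S] *equals $\mu Tp^{1-r}$.*

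When the excitation is bounded, the same exponent controls the stochastic intensity. This remains true if the parameters react to past events.

**Proposition 5.2** (parameters with feedback). *Let $N$ be a point process on $[0,T]$ with intensity* (1.1) *in some filtration. Suppose that $\theta$ is predictable and satisfies* [F], *and that $a_t\le\overline a$ for a constant $\overline a$. Then, for $y>0$,*
$$
\frac1T\int_0^T\mathbb P(\lambda(t)\ge y)\,dt\le\Big(\frac{\nu+\overline a/r}{(1-r)\,y}\Big)^{1/r}.
$$

In the high-frequency asymptotics of [3], $\theta$ is replaced by $n\theta$. The proposition then bounds the time-averaged moments of $\lambda/n$ of every order $q<1/r$, uniformly in $n$.

### 5.2 Tails and attainable laws when parameters are stationary

The following theorem is our main result.

**Theorem 5.3** (worst-case tail). *Let $h>0$.*

**(i)** *For every stationary $\theta$ satisfying* [F], *we have $\mathbb P(N_h>x)=o(x^{-1/r})$ as $x\to\infty$.*

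**(ii)** *The equivalence* (1.3) *holds with the supremum taken over the stationary $\theta$ satisfying* [F]. *It also holds with* [S] *in place of* [F].

**(iii)** *Let $\varepsilon$ be a positive function tending to $0$ at infinity. There is a stationary ergodic $\theta$ satisfying* [S], *for which $b$ is $1$-Lipschitz with values in $(0,1]$, such that for every $h>0$,*
$$
\mathbb P(N_h>x)\ge\varepsilon(x)\,x^{-1/r}\quad\text{for all sufficiently large }x.
$$

Taking $\varepsilon(x)=1/\log x$ gives the following consequence.

**Corollary 5.4** (moments). *Let $q,h>0$. Then $\mathbb EN_h^q<\infty$ for every stationary $\theta$ satisfying* [F] *if and only if $q<1/r$. The same holds under* [S]. *In particular, for each $r\in[1/2,1)$ there is an ergodic process with constant baseline and constant branching ratio $r$ whose counts have infinite variance.*

Cluster sizes have exponential tails in all these examples. The large counts come from many ordinary clusters being brought into the same window.

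To describe the whole law, let $\mathcal A$ be the set of laws of variables $Y\ge\nu$ such that $\mathbb EY=\mu$ and
$$
\mathbb E(Y-y)^+\le r\,\mathbb E[Y;\,Y>y] \tag{5.2}
$$
for every $y\ge\nu$. When $\mathbb P(Y>y)>0$, inequality (5.2) says that $\mathbb E[Y\mid Y>y]\le y/(1-r)$. The Pareto variable (3.1) gives equality for every $y\ge\nu$.

**Theorem 5.5** (attainable laws). *For a finite random variable $Y\ge0$, the following are equivalent.*

**(a)** *The law of $Y$ belongs to $\mathcal A$.*

**(b)** *$Y$ is the limit in law of $m(0)$ along a sequence of stationary parameters satisfying* [S].

**(c)** *The mixed Poisson process with rate $Y$ is the weak limit of $N$ along a sequence of stationary parameters satisfying* [S].

*In* (b) *and* (c), *the decay rates can be taken to be uniformly shifted periodic $C^\infty$ functions.*

**Remark 5.6** (apparent baseline variation). A mixed Poisson process is usually read as a random baseline without excitation. Theorem 5.5 says exactly when it can also be approximated using a constant baseline $\nu$ and a constant branching ratio $r$.

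### 5.3 What happens when the decay rate is confined?

For $\beta\in(0,1)$ and $c>0$, put
$$
I(c,\beta)=\int_0^1ce^{-c(1-v)}v^{\beta-1}\,dv,\qquad \Phi(\beta)=\sup_{c>0}I(c,\beta).
$$
We show in Section 7.5 that $r\Phi(\beta)=1$ has a unique solution $\beta=\beta(r)$, and that $r/e\le\beta<r$.

**Theorem 5.7** (compact range). *Let $0<\underline b\le\overline b<\infty$. Consider the process started at $0$, with parameters satisfying* [F] *and $\underline b\le b_t\le\overline b$. There are positive constants $c_r,C_r,\kappa_r$, depending only on $r$, such that:*

**(i)** *With the supremum taken over all these parameters and all $t\ge0$,*
$$
c_r\,\nu\,(\overline b/\underline b)^{\beta}\le\sup m^0(t)\le C_r\,\nu\,(\overline b/\underline b)^{\beta}.
$$

**(ii)** *For all these parameters and all $t\ge0$,*
$$
\mathbb E\big[\exp(\kappa_r\lambda(t)/\overline b)\mid\theta\big]\le\exp(C_r\nu/\underline b).
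$$

The lower bound in (i) comes from a deadline: the mean delay $1/b_s$ is taken proportional to the time remaining until $t$, until it reaches $1/\overline b$.

**Remark 5.8** (the backward condition). The right-hand side of (ii) is unchanged when $\theta$ is replaced by $n\theta$. On a compact set of positive parameters with $a/b\le r$, all conditional moments of $\lambda(t)/n$ are therefore bounded uniformly in $n$ and $t$. This gives the intensity moment bound of [3], Lemma 10.3, without Condition [C]-(iii). That condition can fail by an arbitrarily large amount here: the choice $b_s=1/(t-s)$ over the allowed range makes the backward integral in (1.2) at least $(r/e)\log(\overline b/\underline b)$ under [S].

## 6 Conclusion

With a bounded baseline and stationary parameters, a bound $r$ on the branching ratio guarantees the moments of counts of order below $1/r$, and no others. With constant baseline and branching ratio, the effect of timing on the law of the mean intensity is described, up to closure, by the single family of inequalities (5.2).

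These are worst-case results. Our extremal decay rates use many widely separated time scales, and we do not claim that market data behave in this way. Theorem 5.7 limits the effect when the range of scales is finite. We leave open the exact growth in $\overline b/\underline b$ of the worst stationary moment of order $q>1/r$.

## 7 Appendix

### 7.1 The excursion inequality

**Lemma 7.1.** *Let $J=(t_0,t_1)$ be a bounded interval and $z>0$. Let $k_s(u)\in[0,\infty]$ be jointly measurable, and nonincreasing and lower semicontinuous in $u>0$. Suppose that $g(s)=\int_0^\infty k_s(u)\,du$ is integrable on $J$, and put $G(t)=z+\int_{t_0}^tk_s(t-s)\,ds$. Then, for $y\ge z$,*
$$
\int_J(G-y)^+\le\int_Jg\,\mathbf 1_{\{G>y\}}.
$$

*Proof.* By Fatou's lemma, $G$ is lower semicontinuous. So $\{t\in J:G(t)>y\}$ is a countable disjoint union of open intervals $(\alpha,\omega)$, each with $G(\alpha)\le y$. For $t$ in such an interval, monotonicity of $k_s$ gives
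$$
G(t)\le G(\alpha)+\int_\alpha^tk_s(t-s)\,ds.
$$
Hence $\int_\alpha^\omega(G-y)\le\int_\alpha^\omega g$. Sum over the intervals. ∎

**Lemma 7.2.** *Let $Y\ge0$ be integrable and satisfy* (5.2) *for all $y\ge z$, where $z>0$. Then, for every event $B$ and every $y>0$,*
$$
\mathbb E[Y;B]\le\frac{z}{1-r}\,\mathbb P(B)^{1-r},\qquad \mathbb P(Y\ge y)\le\Big(\frac{z}{(1-r)y}\Big)^{1/r}. \tag{7.1}
$$
*Moreover, $\mathcal A$ is weakly closed.*

*Proof.* The function $H(y)=\mathbb E(Y-y)^+$ is Lipschitz, with $H'(y)=-\mathbb P(Y>y)$ almost everywhere. Inequality (5.2) reads $(1-r)H(y)\le ry\,\mathbb P(Y>y)$. It follows that $H(z)\le rz/(1-r)$ and that $y^{(1-r)/r}H(y)$ is nonincreasing on $[z,\infty)$. For $y\ge z$, therefore,
$$
\mathbb E[Y;B]\le y\,\mathbb P(B)+\frac{rz}{1-r}\Big(\frac zy\Big)^{(1-r)/r}.
$$
If $\mathbb P(B)>0$, the choice $y=z\,\mathbb P(B)^{-r}$ gives the first bound. Applying it to $B=\{Y\ge y\}$ gives the second.

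Since $1/r>1$, the laws in $\mathcal A$ are uniformly integrable. A weak limit thus has mean $\mu$, is carried by $[\nu,\infty)$, and satisfies (5.2) at its continuity points. Both sides of (5.2) are right-continuous in $y$, so the limit belongs to $\mathcal A$. ∎

*Proof of* (5.1). Assume [S] and fix the path of $b$. Apply Lemma 7.1 on $(0,T)$ with $z=\nu$ and $k_s(u)=rm^0(s)b_se^{-b_su}$. Then $G=m^0$ and $g=rm^0$, so $m^0(TU)$ satisfies (5.2) for $y\ge\nu$. The first bound in (7.1) gives (5.1). ∎

*Proof of Proposition 5.2.* Put $G(t)=\nu+\int_0^{t-}a_se^{-b_s(t-s)}dN_s\ge\lambda(t)$. This process is predictable, and $G(t)\le\nu+\overline aN_{t-}$. Localization and Gronwall's lemma give $\mathbb EG(t)\le\nu e^{\overline at}$.

Let $y\ge\nu$. The paths of $G$ are left-continuous and nonincreasing between events, with upward jumps of size at most $\overline a$. Thus $\{t\in(0,T):G(t)>y\}$ is a finite disjoint union of open intervals $(\alpha,\omega)$ with $G(\alpha)\le y$.

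On such an interval, $G-y$ is at most the sum of the kernels of the events in $[\alpha,\omega)$. Each kernel has integral at most $r$, and each of these events $s$ satisfies $G(s)>y-\overline a$. Hence
$$
\int_0^T(G(t)-y)^+dt\le r\int_0^T\mathbf 1_{\{G(s)>y-\overline a\}}\,dN_s.
$$
Take expectations and put $Y=G(TU)$. Since $\lambda\le G$, we get $\mathbb E(Y-y)^+\le r\,\mathbb E[Y;Y>y-\overline a]$. Using this at $y+\overline a$,
$$
\mathbb E(Y-y)^+\le\mathbb E(Y-y-\overline a)^++\overline a\,\mathbb P(Y>y)\le r\,\mathbb E[Y+\overline a/r;\,Y>y].
$$
So $Y+\overline a/r$ satisfies (5.2) at all levels from $z=\nu+\overline a/r$ onward, and (7.1) concludes the proof. ∎

**Lemma 7.3.** *Let $\theta$ be stationary and satisfy* [S]. *Put $F_0=m$, and $F_h(t)=h^{-1}\int_t^{t+h}m$ for $h>0$.*

**(i)** *For $h\ge0$, the law of $F_h(0)$ belongs to $\mathcal A$.*

**(ii)** *For $h>0$, we have $\mathbb P(F_h(0)>y)=o(y^{-1/r})$ as $y\to\infty$.*

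*Proof.* Write $F=F_h$. By (4.1),
$$
F(t)=\nu+\int_{-\infty}^tk_s(t-s)\,ds,\qquad k_s(u)=\frac rh\int_s^{s+h}m(v)b_ve^{-b_vu}\,dv,
$$
with $k_s(u)=rm(s)b_se^{-b_su}$ when $h=0$. These kernels are nonincreasing and lower semicontinuous, and $\int_0^\infty k_s=rF(s)$.

**Step 1.** We prove (i). We have $F\ge\nu$, and $\mathbb EF(0)=\mu$ by (4.2). For $t\geq0$, put $G(t)=\nu+\int_0^tk_s(t-s)\,ds\le F(t)$. By stationarity,
$$
\mathbb E[F(t)-G(t)]=\int_t^\infty\mathbb Ek_0(u)\,du\longrightarrow0,\qquad t\to\infty.
$$
Lemma 7.1 gives $\int_0^T(G-y)^+\le r\int_0^TF\mathbf 1_{\{F>y\}}$ for $y\ge\nu$. Take expectations, divide by $T$ and let $T\to\infty$ to obtain (5.2).

**Step 2.** Let $h>0$, so that $F$ is continuous. Conditioning on an invariant event preserves stationarity. Hence (4.2) shows that $F(0)$ has conditional mean $\mu$ given the invariant $\sigma$-field. Put $z=2\mu$. By the ergodic theorem, applied in both directions of time, all components of $\{F>z\}$ are almost surely bounded.

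On a component $J=(t_0,t_1)$, we have $F(t_0)=z$ and therefore
$$
F(t)\le G(t):=z+\int_{t_0}^tk_s(t-s)\,ds.
$$
Since $\int_0^\infty k_s=rF(s)\le rG(s)$ on $J$, Lemmas 7.1 and 7.2 apply to $G$ under normalized Lebesgue measure on $J$. They give
$$
y^{1/r}\,\frac{|J\cap\{F>y\}|}{|J|}\le\Big(\frac z{1-r}\Big)^{1/r}. \tag{7.2}
$$
The left-hand side vanishes for large $y$, because $F$ is bounded on $J$.

**Step 3.** Let $y\ge z$. Define $\varphi(s,t)=|J|^{-1}\mathbf 1_{\{F(t)>y\}}$ if $s$ and $t$ lie in the same component $J$, and $\varphi(s,t)=0$ otherwise. Stationarity gives $\mathbb E\int\varphi(s,0)\,ds=\mathbb E\int\varphi(0,t)\,dt$. With $J_0$ the component containing $0$, this is
$$
\mathbb P(F(0)>y)=\mathbb E\Big[\frac{|J_0\cap\{F>y\}|}{|J_0|};\ F(0)>z\Big].
$$
Now (ii) follows from (7.2) by dominated convergence. ∎

### 7.2 From the mean intensity to the counts

Under [S], the family tree of an immigrant is independent of $\theta$. Its size $Z$ has the Borel law $\mathbb P(Z=j)=e^{-rj}(rj)^{j-1}/j!$, whose tail is exponentially small.

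**Lemma 7.4.** *Let $\theta$ be stationary and satisfy* [S]. *Let $h>0$ and $M=\int_0^hm$.*

**(i)** *For $\eta\in(0,1)$, there are $c,C>0$ depending only on $(\nu,r,h,\eta)$ such that, for $x\ge1$,*
$$
\mathbb P(M>(1+2\eta)x)-Ce^{-c\sqrt x}\le\mathbb P(N_h>x)\le\mathbb P(M>(1-\eta)x)+Ce^{-c\sqrt x}.
$$

**(ii)** *$\mathbb E(N_h-M)^2\le\nu h\,\mathbb EZ^2$.*

**(iii)** *If $b\le\overline b$, then on any interval of length $h$ the total variation distance between $N$ and the Cox process with intensity $m$ is at most $2\nu h^2\overline b\,\mathbb EZ^3$.*

*Proof.* Let $\mathcal C_s$ be the cluster of an immigrant placed at $s$. After averaging over $\theta$, it has the law of $s+\mathcal C_0$. For a nonnegative translation-invariant function $\psi$ of a cluster, Campbell's formula thus gives
$$
\mathbb E\sum_{\mathcal C}\psi(\mathcal C)\,\#(\mathcal C\cap(0,h])=\nu h\,\mathbb E[Z\,\psi(\mathcal C_0)], \tag{7.3}
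$$
where the sum runs over the clusters of $N$ and $Z=\#\mathcal C_0$.

**Step 1.** Write $N_h=N'+N''$, where $N'$ counts the events from clusters of size at most $\sqrt x$. Let $M'$ and $M''$ be the conditional means of $N'$ and $N''$ given $\theta$. By (7.3),
$$
\mathbb EN''=\mathbb EM''=\nu h\,\mathbb E[Z;Z>\sqrt x]\le Ce^{-c\sqrt x}.
$$
Given $\theta$, the variable $N'$ is compound Poisson with jumps at most $\sqrt x$. Since $e^v-1\le v+v^2$ for $|v|\le1$,
$$
\log\mathbb E[e^{uN'}\mid\theta]\le uM'+u^2\sqrt x\,M'\qquad\text{for }|u|\sqrt x\le1.
$$
Take $u=\pm\eta/(4\sqrt x)$ in Chernoff's bound. We obtain the bound $e^{-\eta^2\sqrt x/8}$ for $\mathbb P(N'>x\mid\theta)$ on $\{M'\le(1-\eta)x\}$, and for $\mathbb P(N'\le x\mid\theta)$ on $\{M'\ge(1+\eta)x\}$. Markov's inequality for the events $\{N''\ge1\}$ and $\{M''>\eta x\}$ completes the proof of (i).

**Step 2.** The conditional variance of $N_h$ is $\mathbb E\big[\sum_{\mathcal C}\#(\mathcal C\cap(0,h])^2\mid\theta\big]$. So (ii) follows from (7.3) with $\psi(\mathcal C)=\#\mathcal C$.

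**Step 3.** Condition on $\theta$ and on a family tree, and take two distinct members. One of them, say $w$, is not an ancestor of the other. Given all birth times outside the subtree of $w$, the birth time of $w$ has density at most $\overline b$. The two members are therefore within distance $h$ with probability at most $2h\overline b$.

Apply (7.3) with $\psi$ the indicator that some pair is within distance $h$. The expected number of events of $(0,h]$ whose cluster meets this interval more than once is then at most $\nu h^2\overline b\,\mathbb EZ^3$.

Given $\theta$, the other events of $(0,h]$ form a Poisson process with an intensity $m'\le m$, and $\mathbb E\int_0^h(m-m')$ has the same bound. Adding a conditionally independent Poisson process with intensity $m-m'$ gives a coupling that proves (iii). ∎

### 7.3 Construction of the extremal decay rates

Assume [S] and let $b$ be deterministic and $1$-periodic. Write $\|f\|=\int_0^1|f|$ for $1$-periodic $f$. Fubini's theorem gives $\|Kf\|\le\|f\|$, so (4.1) implies
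$$
\|m-f\|\le(1-r)^{-1}\|\nu+rKf-f\|. \tag{7.4}
$$

**Lemma 7.5.** *If the law of $Y$ belongs to $\mathcal A$, there is a sequence of positive $1$-periodic $C^\infty$ functions $b$ along which $m(U)\to Y$ in law.*

*Proof.* **Step 1.** We reduce to finite support. Let $\eta\in(0,1)$ and $\delta=\eta r\mu$. Cut $[\nu,\infty)$ at $\nu+\delta,\dots,\nu+l\delta$ into cells, each bounded cell containing its right endpoint. Let $Y'$ be the conditional mean of $Y$ given its cell, and put
$$
Y''=(1-\eta)Y'+\eta\mu.
$$
Then $Y''\ge\nu$ and $\mathbb EY''=\mu$. For such a finitely supported variable, (5.2) only needs to be checked at the atoms other than the largest.

Let $y''=(1-\eta)y'+\eta\mu$ be one of these atoms. The cell of $y'$ has a right endpoint $c\le y'+\delta$, and $\{Y''>y''\}=\{Y>c\}$ almost surely. Using (5.2) for $Y$ and the identity $\nu=\mu-r\mu$,
$$
(1-r)\,\mathbb E[Y''\mid Y''>y'']\le(1-\eta)c+\eta\nu\le y''+\delta-\eta r\mu=y''.
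$$
So the law of $Y''$ is in $\mathcal A$. Moreover, $Y''\to Y$ in $L^1$ as $l\to\infty$ and then $\eta\to0$.

**Step 2.** We may now assume that $Y$ has atoms $y_0<\dots<y_d$ with probabilities $\pi_j>0$. Put $y_{-1}=\nu$ and $x_i=\sum_{j\ge i}\pi_j$. Consider the two measures on $\{0,\dots,d\}$ with weights $(y_i-y_{i-1})x_i$ and $ry_j\pi_j$.

Both have total mass $r\mu$. For $l\ge1$, their masses on $\{l,\dots,d\}$ are $\mathbb E(Y-y_{l-1})^+$ and $r\,\mathbb E[Y;Y>y_{l-1}]$. By (5.2), the first measure is stochastically smaller than the second. Their monotone coupling provides numbers $w_{ij}\ge0$, for $i\le j$, such that
$$
\sum_{i\le j}w_{ij}=1,\qquad \sum_{j\ge i}ry_j\pi_jw_{ij}=(y_i-y_{i-1})x_i. \tag{7.5}
$$

**Step 3.** Let $L\ge2$ be an integer, and let $\xi_l(t)$ be the fractional part of $L^{2l}t$. By Weyl's criterion, $\xi_1(U),\dots,\xi_{d+1}(U)$ converge jointly to independent uniform variables as $L\to\infty$. Put $E_0=\mathbb R$, $E_{d+1}=\emptyset$ and
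$$
E_i=\{t:\ \xi_l(t)<x_l/x_{l-1}\text{ for }1\le l\le i\},\qquad1\le i\le d.
$$
For each $j$, partition $[0,1)$ into intervals $J_{ij}$, $i\le j$, of lengths $w_{ij}$. Define
$$
D_{ij}=\{t\in E_j\setminus E_{j+1}:\ \xi_{d+1}(t)\in J_{ij}\}.
$$
On $D_{ij}$, set $b=L^{2i+1}$ and $f=y_j$. Then $f(U)\to Y$ in law.

**Step 4.** We show that $f$ nearly solves (4.1). Write $\mathbf 1_{D_{ij}}=\mathbf 1_{E_i}\chi$, where $\chi$ is the indicator of the conditions on $\xi_{i+1},\dots,\xi_{d+1}$. It has period $L^{-2i-2}$, and its mean $\overline\chi$ tends to $\pi_jw_{ij}/x_i$.

Let $\rho=L^{2i+1}$ and $e_\rho(u)=\rho e^{-\rho u}\mathbf 1_{\{u>0\}}$, so that $K\mathbf 1_{D_{ij}}=e_\rho*(\mathbf 1_{E_i}\chi)$. The function $\mathbf 1_{E_i}$ has at most $4L^{2i}$ jumps per unit time. Hence
$$
\big\|e_\rho*(\mathbf 1_{E_i}\chi)-\mathbf 1_{E_i}(e_\rho*\chi)\big\|\le\int_0^\infty e_\rho(u)\,4L^{2i}u\,du=\frac4L.
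$$
The function $\chi-\overline\chi$ has a primitive $\Psi$ with $|\Psi|\le L^{-2i-2}$. Integration by parts gives
$$
|e_\rho*\chi-\overline\chi|=\rho\,|\Psi-e_\rho*\Psi|\le\frac2L.
$$
Consequently $\|K\mathbf 1_{D_{ij}}-(\pi_jw_{ij}/x_i)\mathbf 1_{E_i}\|\to0$. By (7.5),
$$
\nu+rKf=\nu+\sum_{i=0}^d(y_i-y_{i-1})\mathbf 1_{E_i}+o(1)=f+o(1)
$$
in norm.

Finally, modify the step function $b$ on a set of measure at most $1/L$ per unit time, so that it becomes smooth and remains positive and $1$-periodic. This changes $Kf$ by at most $2y_d/L$ in norm. By (7.4), $\|m-f\|\to0$. ∎

We record three facts for the next subsection.

First, let $b$ be smooth, positive and $1$-periodic. The kernel of $K$ is at most $(\max b)e^{-(\min b)(t-s)}$. By (4.1) and dominated convergence, $m$ is finite and continuous, and so is $m^0$ on $[0,\infty)$. Monotone convergence gives $m^0(t+j)\uparrow m(t)$ as the integer $j$ tends to infinity. By Dini's theorem,
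$$
m(t)-m^0(t)\longrightarrow0,\qquad t\to\infty. \tag{7.6}
$$

Second, replacing $b_t$ by $R^{-1}b_{t/R}$ under [S] replaces $m(t)$ by $m(t/R)$ and $m^0(t)$ by $m^0(t/R)$. We call this *dilation by $R$*.

Third, for $p\in(0,1)$ put
$$
\Pi_p=\nu U^{-r}\,\mathbf 1_{\{U>p\}}+\mu p^{-r}\,\mathbf 1_{\{U\le p\}}.
$$
This is $\Pi$ averaged over $\{U\le p\}$, and its law belongs to $\mathcal A$. Indeed, for $\nu\le y<\nu p^{-r}$ both sides of (5.2) are the same as for $\Pi$. For $\nu p^{-r}\le y<\mu p^{-r}$, the inequality reduces to $\nu p^{-r}\le y$.

### 7.4 Proofs of Theorems 5.1, 5.5 and 5.3

*End of the proof of Theorem 5.1.* Fix $\eta\in(0,1)$. Lemma 7.5, applied to $\Pi_p$, gives a smooth periodic $b$ such that
$$
\mathbb P\big(m(U)>(1-\eta)\mu p^{-r}\big)\ge(1-\eta)p.
$$
There is therefore a $1$-periodic set $A_0$, of measure $p$ per period, with $\int_{A_0\cap[0,1]}m\ge(1-\eta)^2\mu p^{1-r}$. Dilate by $R=T/j$, where $j$ is an integer, and take $A=(RA_0)\cap[0,T]$. Then $|A|=pT$, and (7.6) gives
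$$
\mathbb EN(A)=\frac Tj\int_{A_0\cap[0,j]}m^0\longrightarrow T\int_{A_0\cap[0,1]}m,\qquad j\to\infty.
$$
Let $\eta\to0$. ∎

*Proof of Theorem 5.5.* Lemma 7.5 shows that (a) implies (b). The converse follows from Lemma 7.3(i) and the closedness of $\mathcal A$.

Assume (a). Take one of the functions of Lemma 7.5, dilate it by $R$ and shift it uniformly. As $R\to\infty$, the decay rate tends uniformly to zero, and the mean intensity $m(U+t/R)$ tends to $m(U)$ locally uniformly. By Lemma 7.4(iii), $N$ converges weakly to the mixed Poisson process with rate $m(U)$. Since $m(U)\to Y$ in law along the sequence, a diagonal argument gives (c).

Assume (c), and fix $h>0$. By Lemmas 7.3(i) and 7.4(ii), for each approximating process the law of $N_h/h$ lies within bounded-Lipschitz distance $(\nu\,\mathbb EZ^2/h)^{1/2}$ of $\mathcal A$. The same is then true for the limiting mixed Poisson process. For that process, $N_h/h\to Y$ almost surely as $h\to\infty$. Since $\mathcal A$ is closed, (a) follows. ∎

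*Proof of Theorem 5.3.* **Step 1.** For the upper bounds we may assume [S]. Part (i) follows from Lemmas 7.3(ii) and 7.4(i). Lemmas 7.2, 7.3(i) and 7.4(i) also give, uniformly in $\theta$,
$$
\mathbb P(N_h>x)\le\Big(\frac{\mu h}{(1-\eta)x}\Big)^{1/r}+Ce^{-c\sqrt x}.
$$
Conversely, for large $x$ choose $p\in(0,1)$ with $h\mu p^{-r}=(1+\eta)x$. Theorem 5.5(c), applied to $\Pi_p$, shows that the supremum under [S] is at least
$$
p\,\mathbb P\big(\mathrm{Poisson}((1+\eta)x)>x\big)=(1+o(1))\Big(\frac{\mu h}{(1+\eta)x}\Big)^{1/r}.
$$
Letting $\eta\to0$ proves (ii).

**Step 2.** We construct the blocks needed for (iii). After increasing $\varepsilon$, we may assume that for large $x$ it is nonincreasing and at least $1/\log x$. Choose $\nu=z_0<z_1<\cdots\to\infty$, with $z_1$ large, such that $\varepsilon(\sqrt{z_{k-1}})\le4^{-k}$ for $k\ge2$.

Fix $k\ge1$. Since $\Pi$ has a continuous distribution function, Lemma 7.5 gives a smooth periodic $b$ such that
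$$
\mathbb P(m(U)>2y)\ge\tfrac12\big(\nu/(2y)\big)^{1/r}\qquad\text{for all }y\in[\nu,z_k].
$$
Dilate by $R$, chosen so large that $b\le1$, $b$ is $1$-Lipschitz, and $m$ varies by less than $\nu/2$ on intervals of length $k$. By (7.6), choose an integer $j$ such that $jR\ge k+2$ and $m-m^0<\nu/2$ on $[jR,\infty)$. If $t\in[jR,2jR]$, $y\ge\nu$ and $m(t)>2y$, then $m^0>y$ throughout $[t,t+k]$.

The *block of type $k$* is the path of $b$ on $[0,2jR+k]$, extended at each end by a linear piece of length one so that it starts and ends at the value $1$. Its length $\ell_k$ is at most $3jR$.

In any path containing this block, the mean intensity on the central part dominates $m^0$, since earlier immigrants only add events. Hence, for $y\in[\nu,z_k]$, a proportion at least $\frac16(\nu/(2y))^{1/r}$ of the times $t$ of the block satisfy $m>y$ throughout $[t,t+k]$.

**Step 3.** Concatenate independent blocks, choosing type $k$ with probability proportional to $2^{-k}/\ell_k$. The mean length is finite, so there is a stationary version. It is ergodic, being a factor of a suspension flow over a Bernoulli shift. Its paths are $1$-Lipschitz with values in $(0,1]$. The origin lies in a block of type $k$ with probability $2^{-k}$, and is then uniform in that block.

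Fix $h>0$. For large $x$, put $y=2x/h$ and let $k$ be such that $z_{k-1}<y\le z_k$. Then $k\ge h$, and Step 2 gives
$$
\mathbb P\Big(\int_0^hm>2x\Big)\ge\frac{2^{-k}}6\Big(\frac{\nu h}{4x}\Big)^{1/r}.
$$
For large $x$ we also have $x\ge\sqrt y\ge\sqrt{z_{k-1}}$, so that $2^{-k}\ge\sqrt{\varepsilon(x)}$. Lemma 7.4(i) with $\eta=1/2$ yields, for some $c'>0$,
$$
\mathbb P(N_h>x)\ge c'\sqrt{\varepsilon(x)}\,x^{-1/r}-Ce^{-c\sqrt x}.
$$
Since $1/\log x\le\varepsilon(x)\to0$, this exceeds $\varepsilon(x)x^{-1/r}$ for all large $x$. ∎

### 7.5 Proof of Theorem 5.7

**Step 1.** We check that $\beta(r)$ is well defined. Chebyshev's inequality for oppositely monotone functions gives $I(c,\beta)\le(1-e^{-c})/\beta$. So $I\to0$ as $c\to0$, while $I\to1$ as $c\to\infty$. The bound $v^{\beta-1}\ge1+(1-\beta)(1-v)$ gives
$$
I(c,\beta)\ge1+(1-\beta)/c-O(e^{-c})>1
$$
for large $c$. The supremum defining $\Phi$ is therefore attained, and $1<\Phi(\beta)<1/\beta$. Also, $\Phi(\beta)\ge I(1,\beta)\ge1/(e\beta)$.

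The function $\Phi$ is finite and convex, hence continuous. It is strictly decreasing because the supremum is attained. Thus $r\Phi(\beta)=1$ has a unique solution, which lies in $[r/e,r)$. Fix this $\beta$, and let $c_*$ be a maximizer of $I(\cdot,\beta)$. If $w(x)$ is a positive multiple of $x^{\beta-1}$, then for all $\rho,x>0$,
$$
r\rho\int_0^xe^{-\rho(x-v)}w(v)\,dv=rI(\rho x,\beta)\,w(x)\le w(x), \tag{7.7}
$$
with equality when $\rho x=c_*$.

**Step 2.** For (i), assume [S]. By dilation, we may take $\underline b=1$ and $\overline b=\Lambda$. Fix $t$ and put $\rho(x)=b_{t-x}$, extended by $1$ for $x>t$. Let $u(x)$ be the mean density at time $t$ of the descendants of an event born at $t-x$. Then $m^0(t)=\nu\big(1+\int_0^tu\big)$. The function $u$ is locally bounded, and decomposition over the first generation gives
$$
u(x)=r\rho(x)\Big(e^{-\rho(x)x}+\int_0^xe^{-\rho(x)(x-v)}u(v)\,dv\Big). \tag{7.8}
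$$
Gronwall's lemma gives $1+\int_0^xu\le e^{\Lambda x}$ and $u(x)\le\Lambda e^{\Lambda x}$. Put
$$
x_0=1/\Lambda,\qquad w(x)=e\Lambda^\beta x^{\beta-1},\qquad D=w-u.
$$
Then $D\ge0$ on $(0,x_0]$, and $\int_0^{x_0}D\ge e/\beta-(e-1)\ge1$. Subtracting (7.8) from (7.7), we therefore obtain
$$
D(x)\ge r\rho(x)\int_{x_0}^xe^{-\rho(x)(x-v)}D(v)\,dv,\qquad x>x_0. \tag{7.9}
$$
Gronwall's lemma, applied to the negative part of $D$, gives $D\ge0$ everywhere. In particular,
$$
W:=1+\int_0^2u\le\int_0^2w=\frac{e(2\Lambda)^\beta}{\beta}.
$$

**Step 3.** Put $\eta=(1-r)/2$ and $r'=r/(1-\eta)<1$. For $X\ge3$, let $Q=\sup_{2\le x\le X}e^{\eta(x-2)}u(x)$, which is finite. On $[2,3]$, the function in this supremum is at most $e^2\Lambda^\beta$, because $u\le w$.

For $x\ge3$ and $\rho\ge1$, we have $\rho e^{-\rho(x-2)}\le e^{-(x-2)}$ and $r\rho/(\rho-\eta)\le r'$. Splitting the integral in (7.8) at $2$ gives
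$$
e^{\eta(x-2)}u(x)\le W+r'Q,\qquad3\le x\le X.
$$
Hence $Q\le\max\{e^2\Lambda^\beta,\ W/(1-r')\}$, independently of $X$. Thus $1+\int_0^\infty u\le C_r\Lambda^\beta$, which is the upper bound in (i).

**Step 4.** For the lower bound, take $t=c_*$ and $\rho(x)=\min(\Lambda,c_*/x)$ for $x\le c_*$. This function takes values in $[1,\Lambda]$. Put $x_0=c_*/\Lambda$, and normalize $w(x)\propto x^{\beta-1}$ by $\int_0^{x_0}w=e^{-c_*}$.

For $x\in[x_0,c_*]$, equality holds in (7.7) with $\rho=\rho(x)$. Since $\rho(x)x_0\le c_*$, we also have
$$
\int_0^{x_0}e^{-\rho(x)(x-v)}w(v)\,dv\le e^{-\rho(x)x}.
$$
So (7.9) holds on $[x_0,c_*]$ with $D=u-w$, and $u\ge w$ on this interval. Consequently,
$$
m^0(t)/\nu\ge1+\int_{x_0}^{c_*}w\ge\int_0^{c_*}w=e^{-c_*}\Lambda^\beta.
$$

**Step 5.** We prove (ii) under [S], in the original time units. Keep $\eta$ and $r'$ from Step 3, and put $\gamma=\eta\underline b$. Choose $\delta>0$, depending only on $r$, such that $\kappa_r:=\delta-r'(e^\delta-1)>0$.

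For a cluster rooted at $s<t$, let $X_j(s)$ be the contribution of its first $j$ generations to $\lambda(t)$. Put $g_j(s)=\log\mathbb E[\exp(\kappa_rX_j(s)/\overline b)\mid\theta]$. Then $g_0=0$, and the exponential formula for Poisson processes gives
$$
g_{j+1}(s)=\frac{\kappa_ra_s}{\overline b}\,e^{-b_s(t-s)}+r\int_s^tb_se^{-b_s(v-s)}\big(e^{g_j(v)}-1\big)\,dv.
$$
Suppose that $g_j(v)\le\delta e^{-\gamma(t-v)}$ for all $v<t$. By convexity, $e^{g_j(v)}-1\le(e^\delta-1)e^{-\gamma(t-v)}$. Since $rb_s/(b_s-\gamma)\le r'$,
$$
g_{j+1}(s)\le\big(\kappa_r+r'(e^\delta-1)\big)e^{-\gamma(t-s)}=\delta e^{-\gamma(t-s)}.
$$
The bound thus holds for every $j$, and for the whole cluster by monotone convergence. Applying the exponential formula to the immigrants gives
$$
\log\mathbb E\big[\exp(\kappa_r\lambda(t)/\overline b)\mid\theta\big]\le\frac{\kappa_r\nu}{\overline b}+\frac{\nu(e^\delta-1)}{\gamma}\le\frac{C_r\nu}{\underline b}.\qquad∎
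$$

## References

[1] J. Blanchet, R. J. A. Laeven, X. Wang and B. Zwart. Sample path large deviations for multivariate heavy-tailed Hawkes processes and related Lévy processes. arXiv:2504.01119, 2025.

[2] B. Bojarski, C. Sbordone and I. Wik. The Muckenhoupt class $A_1(\mathbb R)$. *Studia Math.*, 101:155–163, 1992.

[3] S. Clinet and Y. Potiron. Statistical inference for the doubly stochastic self-exciting process. *Bernoulli*, 24(4B):3469–3493, 2018. Numbering refers to arXiv:1607.05831.

[4] C. Dellacherie and P.-A. Meyer. *Probabilities and Potential B*. North-Holland, 1982.

[5] C. Fraser. Estimating individual and household reproduction numbers in an emerging epidemic. *PLoS ONE*, 2:e758, 2007.

[6] A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. *Biometrika*, 58:83–90, 1971.

[7] A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. *J. Appl. Probab.*, 11:493–503, 1974.

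[8] K. Kanazawa and D. Sornette. Ubiquitous power law scaling in nonlinear self-excited Hawkes processes. *Phys. Rev. Lett.*, 127:188301, 2021.

[9] P. Reynaud-Bouret and E. Roy. Some non asymptotic tail estimates for Hawkes processes. *Bull. Belg. Math. Soc. Simon Stevin*, 13:883–896, 2006.

[10] F. Riesz. Sur un théorème de maximum de MM. Hardy et Littlewood. *J. London Math. Soc.*, 7:10–13, 1932.

[11] M. S. Riveros and A. de la Torre. On the best ranges for $A_p^+$ and $RH_r^+$. *Czechoslovak Math. J.*, 51:285–301, 2001.

[12] F. Roueff and R. von Sachs. Time-frequency analysis of locally stationary Hawkes processes. *Bernoulli*, 25:1355–1385, 2019.

[13] F. Roueff, R. von Sachs and L. Sansonnet. Locally stationary Hawkes processes. *Stochastic Process. Appl.*, 126:1710–1743, 2016.

[14] H. A. Simon. On a class of skew distribution functions. *Biometrika*, 42:425–440, 1955.

[15] D. Sornette. Critical Hawkes processes with random fertilities: stationarity in law beyond infinite mean activity. arXiv:2605.24595, 2026.

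[16] D. Sornette. Transient supercriticality in Hawkes processes: detection, identifiability, and apparent criticality. arXiv:2610.35159, 2026.
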